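\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\SU}{\operatorname{SU}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\sys}{\operatorname{sys}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Systolic Inequality for Left-Invariant\\ Lorentzian Structures on the Group $\SU(2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Left-Invariant Lorentzian Structures on the Group $\SU(2)$}

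Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices and put $e_j=-\frac i2\sigma_j$. These matrices form a basis of $\su(2)$, with
$$
[e_1,e_2]=e_3,\qquad [e_2,e_3]=e_1,\qquad [e_3,e_1]=e_2 .
$$
Let $\langle\cdot,\cdot\rangle$ be the scalar product for which this basis is orthonormal. Then $\su(2)$ is the Euclidean space $\R^3$ with the vector product, and $\Ad$ maps $\SU(2)$ onto $\SO(3)$. Note that $e^{2\pi e_1}=-\Id$, and that $e^{te_1}=\Id$ if and only if $t\in4\pi\Z$.

A quadratic form on $\R^3$ can be diagonalized by a rotation. Hence, up to an inner automorphism, every left-invariant Lorentzian structure on $\SU(2)$ is given on $\su(2)$ by
\begin{equation}\label{metric}
g(u,u)=-a^2u_1^2+b^2u_2^2+c^2u_3^2,\qquad a,b,c>0 .
\end{equation}
The future is the direction $u_1>0$. If $b=c$, we call $g$ a \emph{Berger structure}. The bi-invariant metric $\langle\cdot,\cdot\rangle$ makes $\SU(2)$ a round sphere of radius $2$, so
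$$
\Vol(g)=16\pi^2abc .
$$

The length of a closed (that is, periodic) timelike geodesic is the integral of $\sqrt{-g(\dot q,\dot q)}$ over a period. A closed geodesic is \emph{prime} if it is taken with its least period. Two prime closed future-directed timelike geodesics belong to the same \emph{family} if they differ by a left translation and an affine change of parameter. We study the \emph{timelike systole}
$$
\sys(g)=\inf\{\text{lengths of closed timelike geodesics of }g\}.
$$

Ali and Sachkov \cite{AS} investigated the structure $a=b=c=1$. They showed that it has no longest curves, that its timelike geodesics which are one-parameter subgroups are closed and have length $4\pi$, and that there are closed timelike geodesics for infinitely many other initial velocities. We determine how short these geodesics can be, and how much of the answer holds for the other structures \eqref{metric}.
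\begin{itemize}
\item For $a=b=c=1$, every closed timelike geodesic has length at least $2\sqrt2\,\pi$. Infinitely many families attain this bound (Theorem \ref{th_pell}).
\item Every left-invariant Lorentzian structure on $\SU(2)$ satisfies
$$
\sys(g)^3\le \frac{41\sqrt{287}}{384}\,\pi\,\Vol(g),
$$
with equality exactly when $a:b:c=3:\sqrt7:\sqrt7$ (Theorem \ref{th_sys}).
\item If not all null geodesics of such a structure are closed, then infinitely many families have length $L$ with $L^3<4\pi(4/27)^{1/4}\Vol(g)$. This constant is also sharp (Theorem \ref{th_inf}).
\item A positive lower bound for the lengths is exceptional. We give an arithmetic criterion for it, and show that $\sys(g)=0$ for almost all $(a,b,c)$ (Theorem \ref{th_pos}).
\end{itemize}
All these statements concern left-invariant structures only.

Closed timelike geodesics are known to exist on every compact homogeneous Lorentzian manifold \cite{ABZ}; see \cite{AC} for recent work on existence. Riemannian systolic inequalities are surveyed in \cite{CK}. For flat Lorentzian tori, the analogous question is the classical one about the least positive value of an indefinite quadratic form \cite{Dav}. We know of no earlier sharp systolic inequality for timelike geodesics on a simply connected manifold.

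\section{Investigation of the Hamiltonian System}

Put $A=a^{-2}$, $B=b^{-2}$, $C=c^{-2}$. The geodesics are the projections of trajectories of the Hamiltonian system with Hamiltonian $H=\frac12(-Ah_1^2+Bh_2^2+Ch_3^2)$. In the left trivialization this system reads (see \cite{AgS})
\begin{equation}\label{ham}
\dot q=qu,\qquad \dot h=[h,u],\qquad u=(-Ah_1,\,Bh_2,\,Ch_3).
\end{equation}
It has the first integrals $H$, $|h|$ and $\Ad_qh$. We choose the affine parameter so that $|h|=1$, and put
\begin{equation}\label{eps}
\eps=-g(u,u)=-\langle h,u\rangle=A-(A+B)h_2^2-(A+C)h_3^2 .
\end{equation}
Future-directed geodesics have $h_1<0$. They are timelike for $0<\eps\le A$ and null for $\eps=0$. For $\eps=A$ we get the curves $q_0e^{Ate_1}$, which we call \emph{fibres}. They form one family, of length $4\pi a$.

\subsection{The Vertical Subsystem}

For $\eps\in[0,A]$, let $\Omega(\eps)$ be the area of the part of the hemisphere $\{|h|=1,\ h_1<0\}$ on which the function \eqref{eps} is at least $\eps$. Define
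\begin{equation}\label{T}
W(\eps,\varphi)=(A+C)(B+\eps)\cos^2\varphi+(A+B)(C+\eps)\sin^2\varphi,\qquad
T(\eps)=\int_0^{2\pi}\frac{d\varphi}{\sqrt{W(\eps,\varphi)}} .
\end{equation}
The function $T$ is positive and decreasing.

\begin{proposition}\label{pr_vert}
For $0\le\eps<A$, the level curve of \eqref{eps} in the hemisphere is a single periodic trajectory of $\dot h=[h,u]$, with least period $T(\eps)$. Along it, the polar angle of $(h_2,h_3)$ decreases by $2\pi$ per period. Moreover,
\begin{equation}\label{Omega}
\Omega(\eps)=\frac12\int_\eps^AT(s)\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Introduce coordinates $(\eps,\varphi)$ by
$$
\sqrt{A+B}\,h_2=\sqrt{A-\eps}\,\cos\varphi,\qquad \sqrt{A+C}\,h_3=\sqrt{A-\eps}\,\sin\varphi .
$$
With $\kappa=\sqrt{(A+B)(A+C)}$, the equality $|h|=1$ becomes $\kappa^2h_1^2=W$. The equations $\dot h_2=-(A+C)h_1h_3$ and $\dot h_3=(A+B)h_1h_2$ give $\dot\varphi=\kappa h_1=-\sqrt W$. This proves the first two assertions. The area element of the sphere is $dh_2\,dh_3/|h_1|=\frac12W^{-1/2}\,d\eps\,d\varphi$, which gives \eqref{Omega}.
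\end{proof}

In particular, all future-directed geodesics with the same $\eps$ differ by left translations and shifts of time.

\subsection{The Horizontal Subsystem}

Put
$$
\tau(\eps)=\frac{\Omega(\eps)+\eps T(\eps)}{4\pi},\qquad
\rho=\tau(0)=\frac{\Omega(0)}{4\pi},\qquad
\rho_1=\tau(A)=\frac{A}{2\sqrt{(A+B)(A+C)}} .
$$
Thus $4\pi\rho$ is the solid angle of the cone $\{H\le0,\ h_1<0\}$. Since $W$ is affine in $\eps$,
$$
4\pi\tau'(\eps)=\frac12T+\eps T'=\frac12\int_0^{2\pi}\frac{W(0,\varphi)}{W(\eps,\varphi)^{3/2}}\,d\varphi>0 .
$$
So $\tau$ increases strictly from $\rho>0$ to $\rho_1<\frac12$.

The next statement is Montgomery's phase formula for the free rigid body \cite{Mont}. We include a proof, because we need it for an indefinite Hamiltonian and modulo $4\pi$.

\begin{proposition}\label{pr_hor}
Let $0\le\eps<A$. The positive periods of a geodesic with this value of $\eps$ are exactly the numbers $nT(\eps)$ with $n\ge1$ an integer and $n\tau(\eps)\in\Z$.
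\end{proposition}

\begin{proof}
Write $h=(-\cos\vartheta,\ \sin\vartheta\cos\psi,\ \sin\vartheta\sin\psi)$ with $0<\vartheta<\pi/2$, and put
$$
K=e^{\psi e_1}e^{-\vartheta e_3}e^{-\psi e_1}.
$$
Then $\Ad_K(-e_1)=h$. Since $e^{2\pi e_1}$ is central, $K(t)$ has period $T=T(\eps)$. For $r=qK$, the vector $\Ad_r(-e_1)=\Ad_qh$ is constant. Hence $r(t)=r(0)e^{\beta(t)e_1}$ for a smooth function $\beta$, and
$$
\dot\beta=\langle r^{-1}\dot r,e_1\rangle=\langle u,\Ad_Ke_1\rangle+\langle K^{-1}\dot K,e_1\rangle=\eps-(1-\cos\vartheta)\dot\psi .
$$
During one period, $\psi$ decreases by $2\pi$, so the integral of $-(1-\cos\vartheta)\dot\psi$ is the enclosed area $\Omega(\eps)$. Therefore $\beta(t+T)=\beta(t)+4\pi\tau(\eps)$.

Every period of $q$ is a period of $h$, so it has the form $nT$. From $q(t)=r(0)e^{\beta(t)e_1}K(t)^{-1}$ we see that $nT$ is a period of $q$ if and only if $e^{4\pi n\tau(\eps)e_1}=\Id$.
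\end{proof}

\begin{corollary}\label{cor_null}
If $\rho$ is rational, then all null geodesics are closed. Otherwise none is.
\end{corollary}

Berger structures all of whose null geodesics are closed were found by Suhr \cite{Suhr}.

\subsection{Lengths of Closed Timelike Geodesics}

Call a pair of integers $(n,p)$ \emph{admissible} if $n\ge1$ and $p>n\rho$. For such a pair put
\begin{equation}\label{L}
L(n,p)=\min_{0<\eps\le A}\frac{4\pi p-n\,\Omega(\eps)}{\sqrt\eps}.
\end{equation}

\begin{theorem}\label{th_spec}
Besides the fibres, there is exactly one family for each reduced fraction $p/n\in(\rho,\rho_1)$, and there are no other families. The length of this family is $L(n,p)$. The set of lengths of all closed timelike geodesics, prime or not, is the set of values of $L$ on admissible pairs. In particular,
$$
\sys(g)=\inf\{L(n,p)\mid (n,p)\text{ admissible}\},\qquad L(1,1)=4\pi a .
$$
\end{theorem}

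\begin{proof}
The list of families follows from Proposition \ref{pr_hor} and the monotonicity of $\tau$. A geodesic with $\tau(\eps)=p/n$ has speed $\sqrt\eps$, so its length over the period $nT(\eps)$ is $n\sqrt\eps\,T(\eps)$.

For an admissible pair put $F(w)=(4\pi p-n\Omega(w^2))/w$, where $0<w\le\sqrt A$. By \eqref{Omega},
$$
F'(w)=\frac{4\pi\,(n\tau(w^2)-p)}{w^2}.
$$
If $p/n<\rho_1$, the minimum of $F$ is attained where $\tau(w^2)=p/n$, and it equals $nwT(w^2)$. This is the length found above. If $p/n\ge\rho_1$, then $F$ decreases, and its minimum is $4\pi ap$. This is the length of a fibre traversed $p$ times. The second case includes all the pairs $(1,p)$.
\end{proof}

\begin{corollary}\label{cor_est}
Let $(n,p)$ be admissible and $\delta=p-n\rho$. Then
\begin{align}
L(n,p)^2&\ge8\pi T(A)\,n\delta, \label{low}\\
L(n,p)^2&\le8\pi T(0)\,n\delta\qquad\text{if }\ \delta/n\le AT(0)/(8\pi). \label{up}
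\end{align}
\end{corollary}

\begin{proof}
We have $F(w)=\frac{4\pi\delta}{w}+\frac{n}{2w}\int_0^{w^2}T(s)\,ds$, and $T$ is decreasing. Hence
$$
\frac{4\pi\delta}{w}+\frac{nT(A)w}{2}\le F(w)\le\frac{4\pi\delta}{w}+\frac{nT(0)w}{2}.
$$
The left inequality and the AM--GM inequality give \eqref{low}. The right inequality at $w^2=8\pi\delta/(nT(0))$ gives \eqref{up}.
\end{proof}

\subsection{Berger Structures}

For any structure \eqref{metric}, put
$$
z=1-2\rho\in(0,1).
$$

\begin{proposition}\label{pr_berger}
Let $b=c$. Then
$$
z=\frac{a}{\sqrt{a^2+b^2}},\qquad \rho_1=\frac{1-z^2}{2},\qquad \Vol(g)=\frac{16\pi^2b^3z}{\sqrt{1-z^2}} .
$$
Put $m=n-2p$ and $\delta=p-n\rho$. The condition $\rho<p/n<\rho_1$ is equivalent to $z^2<m/n<z$, and under this condition
\begin{equation}\label{Lberger}
L(n,p)^2=4\pi^2b^2\,(n^2z^2-m^2)=16\pi^2b^2\,\delta\,(nz-\delta).
\end{equation}
\end{proposition}

\begin{proof}
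On each level curve, $y=|h_1|$ is constant and $\Omega=2\pi(1-y)$. At $\eps=0$ we have $y^2=B/(A+B)$, which gives the formula for $z$, and hence the formula for the volume. Further,
$$
\eps=B\left(\frac{y^2}{z^2}-1\right),\qquad T=\frac{2\pi z^2}{By},\qquad \tau=\frac12\left(1-\frac{z^2}{y}\right).
$$
The value $y=1$ gives $\rho_1$. The equation $\tau=p/n$ means that $y=z^2n/m$. Substituting this into $L^2=n^2\eps T^2$ gives the first expression in \eqref{Lberger}. The second follows from $nz-m=2\delta$.
\end{proof}

A description of the same kind for the sub-Riemannian three-sphere is given in \cite{KV}.

\section{The Lower Bound in the Case $a=b=c=1$}

As in \cite{AS}, let $\theta_0\ge0$ be the hyperbolic angle between the velocity of a timelike geodesic and the fibres. In our normalization, $\cosh\theta_0=|h_1|/\sqrt\eps$.

\begin{theorem}\label{th_pell}
Let $a=b=c=1$.
\begin{itemize}
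\item[(1)] Every closed timelike geodesic has length at least $2\sqrt2\,\pi$.
\item[(2)] The families of length $2\sqrt2\,\pi$ are exactly those with $\cosh\theta_0=x/\sqrt2$, where $x^2-2y^2=1$ for positive integers $x,y$. Thus $x=3,17,99,\dots$
\item[(3)] The length of any family is shared by infinitely many families.
\end{itemize}
\end{theorem}

\begin{proof}
Here $z^2=1/2$. Consider the lattice $\Lambda=\{(n,m)\in\Z^2\mid n\equiv m \pmod 2\}$. By Proposition \ref{pr_berger} and its proof, the closed geodesics other than fibres correspond to the points of $\Lambda$ with $n>0$ and $\frac12<\frac mn<\frac1{\sqrt2}$, and
$$
L^2=2\pi^2(n^2-2m^2),\qquad \cosh^2\theta_0=\frac{n^2}{2(n^2-2m^2)} .
$$
The prime geodesics correspond to the primitive vectors of $\Lambda$. The same formulas give the length $4\pi$ and the angle $\theta_0=0$ of the fibres, at the primitive vector $(4,2)$.

The integer $n^2-2m^2$ is positive. If $n$ and $m$ are odd, it is congruent to $7$ modulo $8$. If they are even, it is divisible by $4$. So it is at least $4$, which proves (1).

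Equality holds if and only if $(n,m)=(2x,2y)$ with $x^2-2y^2=1$. Every positive solution of this equation satisfies $\frac12<\frac yx<\frac1{\sqrt2}$, and a geodesic of least length is prime. This proves (2).

The map $(n,m)\mapsto(3n+4m,\,2n+3m)$ is an automorphism of $\Lambda$ that preserves $n^2-2m^2$. It strictly increases a slope $m/n\in[\frac12,\frac1{\sqrt2})$ and keeps it below $\frac1{\sqrt2}$. Its iterates therefore take any family to infinitely many distinct families of the same length.
\end{proof}

\begin{example}
The periodic trajectory with $\cosh\theta_0=3/\sqrt2$ appears in \cite[proof of Lemma 4]{AS}. It corresponds to $(n,m)=(6,4)$, so it is one of the shortest. For this structure, $\sys(g)^3/\Vol(g)=\sqrt2\,\pi\approx4.44$.
\end{example}

\section{Symmetrization}

By Proposition \ref{pr_berger}, for each structure $g$ there is a unique Berger structure $g_*$ with the same volume and the same $\rho$. We mark the quantities that belong to $g_*$ with an asterisk. The two structures have the same admissible pairs. We show that passing from $g$ to $g_*$ increases all the lengths \eqref{L} at once.

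\begin{theorem}\label{th_sym}
If $b\ne c$, then $L(n,p)<L_*(n,p)$ for every admissible pair. In particular, $\sys(g)\le\sys(g_*)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem_cone} below, $A>A_*$ and $T(0)<T_*(0)$. By definition, $\Omega(0)=\Omega_*(0)$.

First we show that $T^{-2}$ is concave. Write $W_\eps=\partial W/\partial\eps$, which does not depend on $\eps$. The Cauchy--Schwarz inequality gives
$$
3(T')^2=\frac34\left(\int_0^{2\pi}\frac{W_\eps\,d\varphi}{W^{3/2}}\right)^2\le\frac34\int_0^{2\pi}\frac{d\varphi}{W^{1/2}}\int_0^{2\pi}\frac{W_\eps^2\,d\varphi}{W^{5/2}}=TT'' .
$$
Hence $(T^{-2})''=2T^{-4}\left(3(T')^2-TT''\right)\le0$.

On the other hand, $T_*^{-2}=(A_*+B_*)(B_*+\eps)/(4\pi^2)$ is affine. So $T^{-2}-T_*^{-2}$ is concave on $[0,A_*]$ and positive at $0$. Consequently there is $\eps_1\in(0,A_*]$ such that $T<T_*$ on $[0,\eps_1)$ and $T\ge T_*$ on $(\eps_1,A_*]$. By \eqref{Omega},
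\begin{align*}
2\big(\Omega(\eps)-\Omega_*(\eps)\big)&=\int_0^\eps(T_*-T)\,ds>0&&\text{for }0<\eps\le\eps_1,\\
2\big(\Omega(\eps)-\Omega_*(\eps)\big)&=\int_\eps^{A_*}(T-T_*)\,ds+\int_{A_*}^AT\,ds>0&&\text{for }\eps_1<\eps\le A_* .
\end{align*}
Now let $\eps\in(0,A_*]$ be the point where the minimum \eqref{L} is attained for $g_*$. Then
$$
L(n,p)\le\frac{4\pi p-n\Omega(\eps)}{\sqrt\eps}<\frac{4\pi p-n\Omega_*(\eps)}{\sqrt\eps}=L_*(n,p).
$$
\end{proof}

\begin{lemma}\label{lem_cone}
For every structure \eqref{metric},
$$
a\le a_*,\qquad T(0)^3\le8\pi^3(abc)^2\,z(1-z^2)=T_*(0)^3 .
$$
Both inequalities are strict if $b\ne c$.
\end{lemma}

\begin{proof}
A bar denotes the mean over $\varphi\in[0,2\pi]$. Put
$$
\lambda=\frac{bc}{a^2},\qquad E(\varphi)=\frac{b^2\cos^2\varphi+c^2\sin^2\varphi}{a^2},\qquad \eta=\frac1{\sqrt{1+E}} .
$$
The level curve $\eps=0$ consists of the unit vectors proportional to $\left(-1,\frac ba\cos\varphi,\frac ca\sin\varphi\right)$. On this curve, the spherical coordinates from Proposition \ref{pr_hor} satisfy $\cos\vartheta=\eta$ and $d\psi=(\lambda/E)\,d\varphi$. We also have $2\pi(1-z)=\Omega(0)=\int_0^{2\pi}(1-\cos\vartheta)\,d\psi$ and $(1-\eta)/E=\eta^2/(1+\eta)$. Therefore
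\begin{equation}\label{means}
\overline{\lambda/E}=1,\qquad z=\overline{(\lambda/E)\,\eta},\qquad 1-z=\lambda\,\overline{\eta^2/(1+\eta)} .
\end{equation}
Next, $W(0,\varphi)=BC\,(1+E(\varphi+\pi/2))$. So $T(0)=2\pi bc\,\bar\eta$, that is,
\begin{equation}\label{T0}
T(0)^3=8\pi^3(abc)^2\,\lambda\,\bar\eta^{\,3}.
\end{equation}
If $b=c$, then $\eta\equiv z$ and $\lambda=(1-z^2)/z^2$. This proves the formula for $T_*(0)$ and settles the Berger case.

Let $b\ne c$, so that $E$ is not constant. Apply Jensen's inequality to the strictly convex function $(1+E)^{-1/2}$, with the probability density $\lambda/E$. The mean of $E$ for this density is $\lambda$, so $z>(1+\lambda)^{-1/2}$. Hence $\lambda>(1-z^2)/z^2=\lambda_*$. Since $a^3\lambda=abc=a_*^3\lambda_*$, we obtain $a<a_*$.

Both $\lambda/E$ and $\eta$ are strictly decreasing functions of $E$. Chebyshev's integral inequality and \eqref{means} therefore give $z>\bar\eta$. The function $\eta^2/(1+\eta)$ is convex, so \eqref{means} also gives $1-z\ge\lambda\bar\eta^{\,2}/(1+\bar\eta)$. Multiplying,
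$$
z(1-z^2)=(1-z)\,z\,(1+z)>\frac{\lambda\bar\eta^{\,2}}{1+\bar\eta}\,\bar\eta\,(1+\bar\eta)=\lambda\bar\eta^{\,3}.
$$
It remains to use \eqref{T0}.
\end{proof}

\section{The Sharp Systolic Inequality}

\begin{theorem}\label{th_sys}
Every left-invariant Lorentzian structure on $\SU(2)$ has a closed timelike geodesic whose length $L$ satisfies
\begin{equation}\label{sysineq}
L^3\le S\,\Vol(g),\qquad S=\frac{41\sqrt{287}}{384}\,\pi\approx5.68 .
\end{equation}
Thus $\sys(g)^3\le S\Vol(g)$. Equality holds in the last inequality if and only if $a:b:c=3:\sqrt7:\sqrt7$. In that case $\rho=1/8$, and all null geodesics are closed.
\end{theorem}

\begin{proof}
We choose an admissible pair that depends only on $\rho$, and estimate $L_*$ on it.

\begin{itemize}
\item[1)] Let $\rho\ge1/3$, that is, $z\le1/3$. Take the pair $(1,1)$. Then
$$
\frac{L_*(1,1)^3}{\Vol(g)}=\frac{(4\pi a_*)^3}{16\pi^2a_*b_*^2}=\frac{4\pi z^2}{1-z^2}\le\frac\pi2<S .
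$$

\item[2)] Let $\rho<1/3$. Take the pair $(n,1)$, where the integer $n\ge3$ is defined by $\frac1{n+1}\le\rho<\frac1n$. Equivalently,
\begin{equation}\label{interval}
\frac{n-2}{n}<z\le\frac{n-1}{n+1}.
\end{equation}
Then $\frac{1-z^2}{2}\ge\frac{2n}{(n+1)^2}>\frac1n$, so formula \eqref{Lberger} applies to $g_*$. It gives
\begin{equation}\label{ratio}
\frac{L_*(n,1)^6}{\Vol(g)^2}=\frac{\pi^2}{4}\,Q^3\,\frac{1-z^2}{z^2},\qquad Q=n^2z^2-(n-2)^2>0 .
\end{equation}
The logarithmic derivative of \eqref{ratio} with respect to $z^2$ is $\frac{3n^2}{Q}-\frac1{z^2(1-z^2)}$. It is positive on the interval \eqref{interval}, because there
$$
3n^2z^2(1-z^2)>\frac{12n(n-2)^2}{(n+1)^2}>\frac{4(n^2-n-1)}{(n+1)^2}\ge Q .
$$
So \eqref{ratio} is largest exactly at $\rho=1/N$, where $N=n+1\ge4$. Its value there is $64\pi^2R(1/N)$, where
$$
R(t)=\frac{t(1-t)(1-3t+t^2)^3}{(1-2t)^2}.
$$
For $0<t\le\frac14$ we have $0<1-3t+t^2\le1-2t$ and $3(7-6t+2t^2)>8$. Hence
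$$
(\log R)''=-\frac1{t^2}-\frac1{(1-t)^2}-\frac{3(7-6t+2t^2)}{(1-3t+t^2)^2}+\frac8{(1-2t)^2}<0 .
$$
Finally,
$$
R\!\left(\tfrac17\right)=\frac{146334}{2941225}<R\!\left(\tfrac19\right)=\frac{1331000}{26040609}<0.05112<\frac{482447}{9437184}=R\!\left(\tfrac18\right).
$$
By concavity, $R(1/N)<R(1/8)$ for every integer $N\ge4$ other than $8$. Also $64\pi^2R(1/8)=S^2$.
\end{itemize}

In both cases $L_*^3\le S\Vol(g)$ for the chosen pair, with equality only if $\rho=1/8$. Theorems \ref{th_spec} and \ref{th_sym} now give \eqref{sysineq}. They also show that the inequality is strict unless $b=c$ and $z=3/4$, that is, unless $a:b:c=3:\sqrt7:\sqrt7$.

It remains to compute the systole of this structure. By scaling, let $b=c=1$ and $a=3/\sqrt7$. Then $\rho=1/8$ and $\rho_1=7/32$. For $\frac18<\frac pn<\frac7{32}$, formula \eqref{Lberger} becomes
$$
L(n,p)^2=\frac{\pi^2}{4}\,(8p-n)(7n-8p).
$$
Here $8p-n\ge1$ and $7n-8p>24p$. If $8p-n\ge2$, the product of the two brackets exceeds $48$. If $8p-n=1$, it equals $48p-7\ge41$, with equality for $(n,p)=(7,1)$. The fibres have squared length $144\pi^2/7>41\pi^2/4$. Hence
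$$
\sys(g)=\frac{\sqrt{41}}2\,\pi,\qquad \Vol(g)=\frac{48\pi^2}{\sqrt7},\qquad \frac{\sys(g)^3}{\Vol(g)}=S .
$$
The null geodesics are closed by Corollary \ref{cor_null}.
\end{proof}

\begin{example}
The Berger structure with $\rho=1/9$, that is, $a:b:c=7:\sqrt{32}:\sqrt{32}$, is a close competitor. The bound in the proof is about $1.80865\,\pi$ for it, while $S\approx1.80881\,\pi$.
\end{example}

\section{Short Closed Geodesics}

For irrational $\rho$, let $\rho=[0;d_1,d_2,\dots]$ be its continued fraction and let $p_k/n_k$ be its convergents, with $p_1/n_1=1/d_1$. We use the following standard facts from \cite{Khin}. The convergents are reduced fractions, and those with odd $k$ decrease to $\rho$. For odd $k$,
\begin{equation}\label{cf}
\mu_k:=n_k(p_k-n_k\rho)=\frac{1}{[d_{k+1};d_{k+2},\dots]+n_{k-1}/n_k},\qquad \frac1{d_{k+1}+2}<\mu_k<\frac1{d_{k+1}} .
\end{equation}

\subsection{Infinitely Many Families of Bounded Length}

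\begin{theorem}\label{th_inf}
Let $g$ be a left-invariant Lorentzian structure on $\SU(2)$.
\begin{itemize}
\item[(1)] If all null geodesics are closed, then only finitely many families have length below any given bound.
\item[(2)] Otherwise, infinitely many families have length $L$ with
$$
L^3<S_\infty\Vol(g),\qquad S_\infty=4\pi\,(4/27)^{1/4}\approx7.80 .
$$
\item[(3)] For every $S'<S_\infty$ there is a Berger structure without closed null geodesics for which only finitely many families satisfy $L^3\le S'\Vol(g)$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) By Corollary \ref{cor_null}, $\rho$ is rational. If $D$ is its denominator, then $p-n\rho\ge1/D$ for every admissible pair. By \eqref{low}, a bound on the length gives a bound on $n$. For each $n$, only finitely many $p$ satisfy $\rho<p/n<\rho_1$.

(2) Now $\rho$ is irrational. For large odd $k$, the fractions $p_k/n_k$ lie in $(\rho,\rho_1)$ and define distinct families, and \eqref{up} applies to them. Since $\mu_k<1$, their lengths satisfy $L^2<8\pi T(0)$. By Lemma \ref{lem_cone},
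$$
L^6<4096\,\pi^6(abc)^2z(1-z^2)=16\pi^2z(1-z^2)\Vol(g)^2 .
$$
The maximum of $z(1-z^2)$ on $(0,1)$ is $2/\sqrt{27}$, and it is attained at $z=1/\sqrt3$. This gives $L^6<S_\infty^2\Vol(g)^2$.

(3) Consider the irrational numbers $\rho\in(0,\frac12)$ such that $d_k=1$ for all large even $k$, and $d_k\to\infty$ along odd $k$. They are dense, since their first partial quotients are unrestricted. Choose one for which $4\pi\sqrt{z(1-z^2)}>S'$, and take a Berger structure with this $\rho$. It has no closed null geodesics. By \eqref{cf} and the inequality $n_{k-1}/n_k\le1/d_k$, we have $\mu_k\to1$ along odd $k$.

Suppose that infinitely many families satisfy $L^3\le S'\Vol(g)$. Along a sequence of them, $n\to\infty$, while $n\delta$ is bounded by \eqref{low}; here $\delta=p-n\rho$. So $p/n\to\rho$, and Lemma \ref{lem_cf} below gives $\liminf n\delta\ge1$. By \eqref{Lberger},
$$
\liminf L^2=\liminf16\pi^2b^2\,n\delta\,(z-\delta/n)\ge16\pi^2b^2z .
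$$
Together with the formula for the volume in Proposition \ref{pr_berger}, this gives
$$
\liminf\frac{L^3}{\Vol(g)}\ge4\pi\sqrt{z(1-z^2)}>S',
$$
a contradiction.
\end{proof}

The following fact about one-sided approximation is standard; we give the short proof.

\begin{lemma}\label{lem_cf}
Let $\rho$ be irrational and $k$ odd. If $n\ge1$ and $p$ are integers with $p_{k+2}/n_{k+2}\le p/n\le p_k/n_k$, then $n(p-n\rho)\ge\min(\mu_k,\mu_{k+2})$.
\end{lemma}

\begin{proof}
Put $v_j=(n_k+jn_{k+1},\ p_k+jp_{k+1})$ for $0\le j\le d_{k+2}$. The first of these vectors is $(n_k,p_k)$ and the last is $(n_{k+2},p_{k+2})$. Any two consecutive ones form a basis of $\Z^2$. Hence $(n,p)$ is a combination of some $v_j$ and $v_{j+1}$ with nonnegative integer coefficients. The linear forms $n$ and $p-n\rho$ are positive on every $v_j$. So their product at $(n,p)$ is at least their product at one of the $v_j$.

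As a function of $j$, this is the product of an increasing affine function and a decreasing one, since $p_{k+1}-n_{k+1}\rho<0$. It is therefore concave, and its minimum is attained at an endpoint.
\end{proof}

\subsection{Existence of a Positive Lower Bound}

\begin{theorem}\label{th_pos}
For a structure \eqref{metric}, $\sys(g)>0$ if and only if either $\rho$ is rational, or $\rho$ is irrational and the sequence $d_2,d_4,d_6,\dots$ is bounded. The triples $(a,b,c)$ with this property form a dense set of Lebesgue measure zero.
\end{theorem}

\begin{proof}
If $\rho$ is rational with denominator $D$, then $n(p-n\rho)\ge1/D$ for all admissible pairs. If $\rho$ is irrational and $d_{2j}\le M$ for all $j$, then Lemma \ref{lem_cf} and \eqref{cf} give
$$
n(p-n\rho)\ge\min\left(\frac1{M+2},\ \frac{p_1}{n_1}-\rho\right)>0 ,
$$
where the second term accounts for the pairs with $p/n>p_1/n_1$. In both cases $\sys(g)>0$ by \eqref{low}. If the numbers $d_{2j}$ are unbounded, then $\mu_k\to0$ along a subsequence of odd $k$. Along it, $L(n_k,p_k)\to0$ by \eqref{up}.

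Among the numbers with prescribed $d_1,\dots,d_k$, those with $d_{k+1}=j$ occupy a proportion greater than $1/(3j^2)$ \cite[\S12]{Khin}. So the set on which $d_2,d_4,\dots,d_{2l}\le M$ has measure at most $\left(1-\frac1{3(M+1)^2}\right)^l$. Letting $l\to\infty$ and then taking the union over $M$, we see that the values of $\rho$ with $\sys(g)>0$ form a set of measure zero. This set is dense, since it contains the rationals of $(0,\frac12)$.

Finally, the level curve $\eps=0$ is given by $\cot^2\vartheta=a^2(B\cos^2\psi+C\sin^2\psi)$, and $z$ is the mean of $\cos\vartheta$ over $\psi$. Hence, for fixed $b$ and $c$, the map $a\mapsto\rho$ is smooth with nonzero derivative. So the values of $a$ with $\sys(g)>0$ form a dense set of measure zero, and Fubini's theorem completes the proof.
\end{proof}

\begin{example}
Let $\rho=[0;3,4,5,6,\dots]$, $z=1-2\rho$, $a=z/\sqrt{1-z^2}$ and $b=c=1$. This Berger structure has arbitrarily short closed timelike geodesics. By Theorem \ref{th_pos}, there are also structures with this property arbitrarily close to $a=b=c=1$. Thus the lower bound of Theorem \ref{th_pell} is not stable, even among left-invariant structures.
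\end{example}

\end{document}
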